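# Data Requirement for Phylogenetic Inference: Trading Loci for Species and Individuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many loci are needed to reconstruct a species tree from sequences under the multispecies coalescent. Mutation rates are unknown and may vary across lineages, across loci, and jointly across both. Suppose each locus has $k$ sites and is sequenced in $q$ individuals from each of $n$ species, and the shortest branch has length $f$. For trees of bounded diameter whose pendant branches are not short, we show that the minimax number of loci is, up to logarithmic factors,

$$\frac{1}{f^{2}\,\min\{1/f,\ \sqrt k,\ n+\sqrt{nq}+1/\sigma,\ 1/\zeta\}}.$$

Here $\sigma$ is the spread of the locus rates and $\zeta$ is the size of the locus-by-lineage fluctuations. One polynomial-time procedure attains this bound without a molecular clock, and the lower bound applies to all estimators. In particular, a tree with more species can require polynomially fewer loci.

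## 1 Introduction

We study how much data it takes to recover a species tree, and how this amount depends on the way the data are collected. A study has four sizes to choose: the number of loci $m$, the number of sites per locus $k$, the number of species $n$, and the number of individuals per species $q$. Their relative merits have long been debated, mostly through simulation [1], [2]. We work with the multispecies coalescent [3], under which gene trees may disagree with the species tree because of incomplete lineage sorting. The difficulty is governed by the length $f$ of the shortest branch.

The GLASS algorithm [4] needs $m$ of order $f^{-1}$ when loci are very long. Dasarathy, Nowak and Roch [5] showed that $m$ of order $f^{-2}$ suffices for every $k\ge1$, with no molecular clock. They asked for the precise tradeoff between $m$ and $k$, for one procedure attaining all of it, and for an analysis in which rates change across genes. Mossel and Roch [6] found the tradeoff $m\asymp f^{-2}k^{-1/2}$ under a clock, with a lower bound for two-leaf data. Dasarathy, Mossel, Nowak and Roch [7] removed the clock, for fixed $n$ and for $k$ growing polynomially in $1/f$.

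These gains over $f^{-2}$ come from loci at which two lineages coalesce unusually early, and they assume that all loci evolve at the same rate. When rates vary, an early coalescence is hard to tell from a slow locus. Hill and Roch [8] showed that with gamma distributed rates, a three-species tree again requires order $f^{-2}$ genes. In all of these results, $n$ is either fixed or appears only as a cost.

We show that species and individuals are also a resource, and we determine how much each is worth. We allow the three usual components of rate variation [9]: lineage effects, locus effects of spread $\sigma$, and residual locus-by-lineage effects of size $\zeta$. Up to logarithmic factors, the number of loci required is $1/(f^2J)$, where

$$J=\min\Big\{\frac1f,\ \sqrt k,\ n+\sqrt{nq}+\frac1\sigma,\ \frac1\zeta\Big\}.\tag{1}$$

For $\sigma=\zeta=0$ this is the tradeoff of [6], [7]. For fixed $n$, $q$ and $\sigma>0$ it is the barrier of [8]. The new regime lies between the two. With long loci and $\zeta=0$, about $1/(nf^2)$ loci suffice for the whole tree when $n\le 1/f$, even though the distribution of the locus rates is unknown.

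The procedure has two stages. The first learns the rate of each locus. Every speciation is a hard lower limit on some coalescence times, so $n$ species determine the rate to accuracy about $1/n$, rather than the $1/\sqrt n$ suggested by averaging. The limits are themselves unknown, and we find them together with the rates by solving the dual of an assignment problem. Gene rates have previously been fitted to distances by least squares [10], and the use of expansion to bound dual variables comes from work on random assignment [11]. For individuals we use Ewens' distribution of the number of alleles [12].

The second stage resolves branches that may be far shorter than the calibration error, so it needs a test with essentially no bias. As in the stochastic Farris transform [7], we add noise to sequences to compensate for unequal rates. Here the noise is taken from other sites of the same locus. This gives an exact symmetry and requires no estimated parameter.

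## 2 Preliminaries and Notation

### 2.1 The Species Tree

The species tree $S$ is rooted and binary, with leaf set $L$ of size $n\ge4$ and an infinite branch above the root. Branch $e$ has length $\tau_e\ge f$ in coalescent units, where $f\in(0,1]$. It has a baseline mutation rate $\mu_e\in[\mu_L,\mu_U]$ per coalescent unit. As in [5], the diameter under $\tau$ is at most $\Delta$. As in [7], pendant branches have length at least a constant $\tau_0>0$. No clock is assumed.

The *height* $H$ of a point of $S$ is its signed distance from the root under the lengths $\mu_e\tau_e$, negative below the root. For leaves $X,Y$, let $h_{XY}\le0$ be the height of their most recent common ancestor. For $W\subseteq L\setminus\{X\}$, put

$$\mu_{XY}=2h_{XY}-H(X)-H(Y),\qquad \ell(X;W)=\min_{Y\in W}h_{XY}-H(X).$$

Then $\ell(X;W)\in[\mu_L\tau_0,\mu_U\Delta]$. We write $\ell(X;Y,Z)$ when $W=\{Y,Z\}$.

### 2.2 The Multispecies Coalescent and the Gene Trees

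At each locus, $q$ lineages start from every leaf and move toward the root. Each pair in the same branch $e$ merges at rate $1$ per coalescent unit, that is, at rate $1/\mu_e$ per unit of height. We use two standard facts.

**Insertion.** The genealogy of a subsample is again a multispecies coalescent. Given this genealogy, an additional lineage merges with each lineage in its current branch at the above rate, and afterwards follows the lineage it has joined.

**Lineage counts.** Start any finite number of lineages in one population. The mean time to their common ancestor is at most $2$, and the number $N_t$ left at time $t$ satisfies

$$\mathbb E N_t\le1+2/t,\qquad \mathbb P(N_t>j)\le e^{j-j^2t/4}.\tag{2}$$

The first bound follows from $\frac{d}{dt}\mathbb EN_t\le-\frac12(\mathbb EN_t-1)^2$. The second is the Chernoff bound, with parameter $j^2/4$, for a sum of independent exponentials of rates $\binom i2$, $i>j$.

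Fix one *representative* individual per species. The lineage of $X$ always means that of its representative. Let $T_{XY}\ge h_{XY}$ be the height at which $X$ and $Y$ merge, and define

$$\delta_{XY}=2T_{XY}-H(X)-H(Y),\qquad g(X;Y,Z)=\tfrac12(\delta_{XY}+\delta_{XZ}-\delta_{YZ}).$$

Thus $g(X;Y,Z)$ is the gene tree distance from $X$ to the path joining $Y$ and $Z$. We have $g(X;Y,Z)+H(X)=T_{XY}+T_{XZ}-T_{YZ}$, and the two largest of these three heights are equal. Hence

$$\min(T_{XY},T_{XZ})\le g(X;Y,Z)+H(X)\le T_{XY}+(T_{XY}-T_{YZ})_+.\tag{3}$$

In particular $g(X;Y,Z)\ge\ell(X;Y,Z)$, just as $\delta_{XY}\ge\mu_{XY}$.

### 2.3 Observation Model and the Inference Problem

At a given locus, the mutation rate in branch $e$ is $\mu_e\,r\,s_e$. The *rates* $(r,(s_e)_e)$ are positive, independent of the genealogy, and i.i.d. across loci. Their joint law is unknown, and is arbitrary subject to

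$$\mathbb P(1/\rho\le r\le\rho)\ge\tfrac12,\qquad \mathbb E\,e^{|r-1|/(2\sigma)}\le3,\qquad |s_e-1|\le\zeta\le\tfrac12.\tag{4}$$

We allow $\sigma=\infty$, which removes the second condition, and $\sigma=0$, which means $r=1$. In (1), $1/0=\infty$.

Given the genealogy and the rates, $k$ sites evolve independently under the Jukes–Cantor model. Let $d_{XY}$ be the resulting expected number of substitutions per site between $X$ and $Y$. The length of any path under $d$ is between $r(1-\zeta)$ and $r(1+\zeta)$ times its length under $\delta$. The goal is to recover the unrooted topology of $S$ from $m$ independent loci.

**Exchange.** Fix $B,C\in W\subseteq L$, consider the genealogy of $W$, and let

$$\mathcal E=\{\min(T_{XB},T_{XC})<h_{BC}\text{ for some }X\in W\setminus\{B,C\}\}.$$

On $\mathcal E^c$, the lineages of $B$ and $C$ enter a common population without having merged with anything. Exchanging their subsequent histories preserves both $\mathcal E^c$ and the law of the genealogy. The new distances are

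$$d^*_{XB}=d_{XC}+z,\qquad d^*_{XC}=d_{XB}-z\qquad(X\ne B,C),\tag{5}$$

where $z$ is the difference of the mutation lengths from $B$ and from $C$ to their common ancestor in $S$. All other distances are unchanged.

Throughout, $\epsilon\in(0,1)$ is the allowed error probability and $\Lambda=\log(n/(f\epsilon))$. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $\mu_L,\mu_U,\Delta,\tau_0,\rho$. The algorithm is given these five numbers and $f,\sigma,\zeta,\epsilon$.

## 3 Main Results

We first state the matching bounds, and then describe the two stages of the procedure.

### 3.1 The Data Requirement

**Theorem 1.** *There are a constant $C_1$ and a polynomial-time algorithm with the following property. For all $n\ge4$ and $k,q\ge1$, every species tree as in Section 2.1, and every rate law satisfying (4), the algorithm returns the unrooted topology of $S$ with probability at least $1-\epsilon$ whenever*

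$$m\ge C_1\frac{\Lambda^4}{f^2J}.$$

**Theorem 2.** *There are absolute constants $c,f_0>0$ with the following property. Let $f\le f_0$ and $7\le n\le2^{1/(2f)}$, and let $k,q,\sigma,\zeta$ be arbitrary. There are two models as in Section 2, with $\mu_e\equiv1$, $\tau_0=1$, $\Delta=6$, $\rho=8$ and different unrooted topologies, such that any estimator that is correct with probability at least $1-\epsilon$ under both needs*

$$m\ge c\,\frac{\log(1/(4\epsilon))}{f^2J}.$$

These are proved in Appendices A and B. Some restriction of the form $\log n=O(1/f)$ is unavoidable, since otherwise no tree of bounded diameter exists.

Let $c_*$ be a large constant, chosen after all other constants except $C_1$. If $J<c_*\Lambda^2$, a single-site test given in Appendix A already proves Theorem 1. For the rest of this section, and in Appendices C and D, assume $J\ge c_*\Lambda^2$. Since $J\le1/f\le e^\Lambda$, we may then take $\Lambda$ to be large and $\Lambda^2/J$ to be small.

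### 3.2 The Rates Can Be Calibrated

Cut the second half of each locus into three blocks of $\lfloor k/6\rfloor$ sites. In these blocks, recode purines as $+1$ and pyrimidines as $-1$. Given the gene tree and the rates, the signs of $X$ and $Y$ have correlation $e^{-4d_{XY}/3}$.

From one block of signs, compute the empirical correlations $\hat\theta_{XY}$ and set

$$\hat d_{XY}=-\tfrac34\log\hat\theta_{XY},\qquad \hat g(X;Y,Z)=\tfrac12(\hat d_{XY}+\hat d_{XZ}-\hat d_{YZ}).$$

Call the locus *usable* if all $\hat\theta_{XY}>0$, all $\hat d_{XY}\le c_0$ and all $\hat g(X;Y,Z)\ge1/c_0$, for a large constant $c_0$.

Let $N=\lfloor J/9\rfloor$. Among the first $8N$ loci, keep the first $N$ usable ones and number them $1,\dots,N$. We compute a rate estimate $\hat r_i$ for each by the first applicable rule below. By (1), at least one rule applies.

**(i) Many species: $n\ge J/3$.** Choose three disjoint groups of $N$ species. For a group $\{x_1,\dots,x_N\}$, put

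$$W_v=L\setminus\{x_v,\dots,x_N\},\qquad G_{iv}=\log\min_{Y\ne Z\in W_v}\hat g^{(i)}(x_v;Y,Z),$$

and solve

$$\text{maximize }\sum_ia_i+\sum_vb_v\quad\text{subject to}\quad a_i+b_v\le G_{iv}\ \text{ for all }i,v.\tag{6}$$

Let $\log\hat r_i$ be the median, over the three groups, of $a_i-a_1$.

**(ii) Nearly constant rates: $1/\sigma\ge J/3$.** Set $\hat r_i=1$.

**(iii) Many individuals: $\sqrt{nq}\ge J/3$.** Keep $q'=\lceil c_1J^2/n\rceil$ individuals per species, for a small constant $c_1\le1/9$. In each species, count the distinct strings formed by the first $t$ sites, and let $\Psi(t)$ be the sum of these counts. Set $\hat r_i=1/t$ for the least integer $t\in[\Lambda^2,k/2]$ with $\Psi(t)\ge nq'/2$. If there is no such $t$, set $\hat r_i=0$.

In every case, define

$$\hat\mu_{XY}=\min_{i\le N}\frac{\hat d^{(i)}_{XY}}{\hat r_i},\qquad \hat\ell(X;W)=\min_{i\le N}\ \min_{Y\ne Z\in W}\frac{\hat g^{(i)}(X;Y,Z)}{\hat r_i}.$$

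**Theorem 3.** *Let $w=c_2\Lambda^2/J$ for a sufficiently large constant $c_2$. With probability at least $1-\epsilon/2$, there is $\lambda>0$ such that, for all $X\neq Y$ and all $W\subseteq L\setminus\{X\}$ with $|W|\ge2$,*

$$\Big|\log\frac{\hat\mu_{XY}}{\lambda\mu_{XY}}\Big|\le w,\qquad \Big|\log\frac{\hat\ell(X;W)}{\lambda\,\ell(X;W)}\Big|\le w.\tag{7}$$

*In cases (ii) and (iii), $\lambda$ is the nonrandom number given by Claim 2 in Appendix C.*

### 3.3 Short Branches Can Be Resolved

Assume (7). It yields two coarse rules.

**Nearness.** Say that $X$ is *near $A$ relative to $W$* if $\hat\ell(A;W\cup\{X\})<e^{-2w}\hat\ell(A;W)$. If so, then $h_{AX}<\min_{Y\in W}h_{AY}$. If not, then $h_{AX}\ge\min_{Y\in W}h_{AY}-O(w)$.

**Coarse triples.** In a triple $\{X,Y,Z\}$, exclude the pair $XY$ if

$$\hat\mu_{XY}>e^{2w}\big(\hat\ell(X;Y,Z)+\hat\ell(Y;X,Z)\big).$$

If two pairs are excluded, declare the third to be the cherry of the rooted triple. The quantity $\mu_{XY}-\ell(X;Y,Z)-\ell(Y;X,Z)$ is zero for the true cherry. For the other two pairs, it is the difference in height between the two internal vertices of the triple. So every declaration is correct, and if none is made, this difference is $O(w)$.

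It suffices to find the unrooted topology of every quartet $Q$, since these determine $S$ in polynomial time [13]. If one member of $Q$ is near another relative to the remaining two, these two form a cherry and $Q$ is resolved. Otherwise we find all four rooted triples in $Q$, which determine its topology.

For each triple we first try the coarse rule. If it makes no declaration, we use the following test. Write the triple as $\{A,B,C\}$ and the fourth leaf as $D$.

**Choice of species.** In cases (ii) and (iii), put $K=\emptyset$ and $\mathcal R=\{A\}$. In case (i), each species outside $Q$ is either near some $Y\in\{A,B,C\}$ relative to $Q\setminus\{Y\}$, or near none of the three. One of these four classes contains a set $K$ of $\lceil1/w\rceil\le(n-4)/4$ species.

- If the members of $K$ are near a leaf of the triple, name that leaf $A$ and put $\mathcal R=K\cup\{A\}$.
- If they are near none of the three, put $\mathcal R=\{A\}$.

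In all cases, put $\mathcal O=(K\cup\{D\})\setminus\mathcal R$. Let $\mathcal V$ consist of those $X\in\mathcal O$ for which the coarse rule does not declare $BC|X$.

**Symmetrization.** Take a fresh locus, with sign blocks $\xi^1,\xi^2,\xi^3$. Form a new block on $K\cup Q$ by the sitewise products

$$\xi'_B=\xi^1_B\,\xi^2_A\,\xi^2_C,\qquad \xi'_C=\xi^1_C\,\xi^3_A\,\xi^3_B,\qquad \xi'_X=\xi^1_X\quad(X\ne B,C).\tag{8}$$

Compute $\hat d$, $\hat g$ and usability from $\xi'$. In case (i), set $\hat r=\min_{X\ne Y\in K}\hat d_{XY}/\hat\mu_{XY}$. In the other cases, compute $\hat r$ as in Section 3.2.

**The statistic.** For $X\in\mathcal R\cup\mathcal V$, put

$$y(X;Y,Z)=\log\frac{\hat g(X;Y,Z)}{\hat\ell(X;B,C)}.$$

For a large constant $c_3$, say that the locus *votes for $B$* if it is usable and:

1. $y(A;B,D)\le\log\hat r+2c_3w$;
2. every $y(X;C,D)$ with $X\in\mathcal R$, and every $y(X;B,C)$ with $X\in\mathcal V$, exceeds $y(A;B,D)+2c_3w$.

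A vote for $C$ is defined by interchanging $B$ and $C$. Since $A\in\mathcal R$, the two votes are mutually exclusive. Let $U$ be $+1$ for a vote for $B$, $-1$ for a vote for $C$, and $0$ otherwise.

The first condition makes votes rare, which keeps the variance small. The second prevents a false vote when $B$ or $C$ has merged with another lineage before they meet.

**Theorem 4.** *Condition on a first stage for which the conclusion of Theorem 3 holds. Then $\mathbb EU^2=O(\Lambda w)$, and there is a constant $c_4>0$ such that*

$$\mathbb EU\ge c_4f\ \text{ if }AB|C,\qquad \mathbb EU\le-c_4f\ \text{ if }AC|B,\qquad |\mathbb EU|\le c_4f/4\ \text{ if }BC|A.$$

The test averages $U$ over the remaining loci and compares the average with $\pm c_4f/2$. Theorems 3 and 4 are proved in Appendices C and D.

## 4 Discussion

The three kinds of rate variation have different costs. Lineage effects change only the constants. Locus effects can be overcome by wider sampling. Residual effects force $m=\Omega(\zeta f^{-2})$ in the worst case, however large $k$, $n$ and $q$ are.

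Formula (1) also compares the two ways of widening the sample. Suppose $\sigma$ is a positive constant and the other terms in (1) are not limiting. Taking $p$ sequences per locus from $p$ species divides the number of loci by about $p$. Taking them from a fixed set of species divides it only by about $\sqrt p$. These comparisons hold $f$, $\Delta$ and $\tau_0$ fixed.

Several questions remain. Our bounds differ by a factor of at most order $\Lambda^4$, and the constant $C_1$ depends exponentially on the diameter, as in [5]. The procedure is designed for the proof, and we have not evaluated it on data. The symmetrization (8) uses the group structure of the Jukes–Cantor model, so general reversible models need another argument. Finally, (1) is a worst-case statement, and it would be useful to know the requirement for each individual tree.

## Appendix A: Proof of Theorem 1

**Case (a): $J\ge c_*\Lambda^2$.** The first stage uses $8N\le J\le1/(f^2J)$ loci. Condition on its success. By Theorem 4 and Bernstein's inequality, the average of $U$ over $m'$ fresh loci misses its mean by more than $c_4f/8$ with probability at most

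$$2\exp\Big(-\Omega\Big(\frac{m'f^2}{\Lambda w+f}\Big)\Big).$$

Since $f\le1/J\le w$, this is at most $e^{-6\Lambda}$ once $m'$ is a large multiple of $\Lambda^2w/f^2=c_2\Lambda^4/(f^2J)$. There are at most $n^4$ tests, so a union bound finishes this case. Every step, including the linear program (6), takes polynomial time.

**Case (b): $J<c_*\Lambda^2$.** It is enough to succeed with $O(\Lambda/f^2)$ loci and one site per locus. We use a linear statistic of the kind underlying Lake's invariants [14] and CASTER [15], and include the argument for completeness.

Identify the nucleotides with $\mathbb Z_2^2$, and let $\chi_1,\chi_2$ be distinct nontrivial characters. Apply them to the states at one site to define

$$V_{AB|CD}=\chi_1(A)\chi_1(B)\chi_2(C)\chi_2(D).$$

Condition on the unrooted gene quartet and its lengths. An edge of length $x$ contributes a factor $e^{-4x/3}$ to the mean if the product of the characters on one side of it is nontrivial, and a factor $1$ otherwise. Let $\Pi$ be the product of the four pendant factors, and let $\theta=e^{-4x/3}$ for the internal edge. The conditional mean of $V_{AB|CD}-V_{AC|BD}$ is then

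$$F=\Pi(1-\theta)\big(\mathbf 1\{\text{gene tree is }AB|CD\}-\mathbf 1\{\text{gene tree is }AC|BD\}\big).$$

Suppose $S$ displays $AB|CD$. The relabelings that fix all three splits act transitively on the four leaves. We may therefore assume that the rooted shape is $((A,B),(C,D))$ or $(((A,B),C),D)$.

Apply the exchange of $B$ and $C$. By (5), it interchanges $d_{AB}+d_{CD}$ with $d_{AC}+d_{BD}$ and fixes $d_{AD}+d_{BC}$. The smallest of these sums identifies the topology and determines $\Pi$, and the largest minus the smallest determines $\theta$. So $F$ changes sign, and $\mathbb E[F;\mathcal E^c]=0$.

On $\mathcal E$, either $A,B$ or $C,D$ form a cherry of the gene tree, so $F\ge0$. With probability $\Omega(f)$, all of the following hold:

- $A$ and $B$ merge below $h_{BC}$;
- no other merger occurs below height $1$;
- all four lineages merge by height $1+8\mu_U$;
- $r\in[1/\rho,\rho]$.

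On this event the pendant lengths are bounded. The internal edge has $\delta$-length $T_{AC}+T_{AD}-T_{CD}-T_{AB}\ge1$, so $F=\Omega(1)$.

Thus $\mathbb EF=\Omega(f)$, and the same holds for the other incorrect split. For each quartet, choose the split with the largest empirical mean of $V$. Hoeffding's inequality and a union bound complete the proof. ∎

## Appendix B: Proof of Theorem 2

All constants in this appendix are absolute, and time is measured from the leaves. As in [6], we treat early coalescences as a sparse contamination of a null model.

### B.1 The Trees

Take three cherries $\mathsf A,\mathsf B,\mathsf C$, each splitting at time $1$. In $S_1$, the populations $\mathsf A$ and $\mathsf B$ join at time $2-f$, and $\mathsf C$ joins them at time $2$. The tree $S_2$ interchanges $\mathsf B$ and $\mathsf C$. In the auxiliary tree $S_0$, all three join at time $2$. We call these six species the *ingroup*.

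At time $3$ the ingroup joins an *outgroup*, which is a complete binary tree with $j_0=\lceil\log_2n\rceil$ levels. Its first level is at time $1$, and the branches between levels $j$ and $j+1$ have length $f+2^{-j/4}/24$. Its top vertex is therefore at time at most $7/4$.

Keeping only $n-6$ outgroup leaves turns $S_1$ and $S_2$ into admissible trees with different unrooted topologies. We give the estimator the data from all $2^{j_0}\le2n$ outgroup leaves, which can only help it.

Let $P_j$ be the law of one locus under $S_j$, and write $\mathsf H^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$. For each finite term $J'$ of the minimum in (1), we give an admissible rate law for which

$$\mathsf H^2(P_1,P_0)=O(f^2J').\tag{9}$$

Take $J'=J$. By symmetry and the triangle inequality, $\mathsf H^2(P_1,P_2)=O(f^2J)=O(f)$. Every test errs under one of the two models with probability at least $\frac14(1-\mathsf H^2(P_1,P_2)/2)^{2m}$ [16, Chapter 2]. For $f\le f_0$, this proves the theorem.

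A genealogy $G$ is a labeled rooted topology together with its merger times. If $G$ is compatible with $S_j$, its density is $e^{-I_j(G)}$. Here $I_j(G)$ is the integral over time of the number of pairs of lineages that share a population [3].

We use the following notation.

- $R$ is the number of ingroup lineages at time $1$. By (2), all its exponential moments are bounded uniformly in $q$.
- $t_1$ is the first time at which a lineage from $\mathsf A$ merges with one from $\mathsf B$, and $\mathcal B=\{t_1<2\}$.
- $\mathcal F$ is generated by the rates, the ingroup history up to time $1$, and the outgroup history up to time $3$.

Then

$$\mathbb P_1(\mathcal B\mid\mathcal F)\le fR^2.\tag{10}$$

Let $\omega$ denote the genealogy and the rates, with density $p_j$ under $S_j$. For the rate laws used below, the conditional law $Q_\omega$ of the sequences does not depend on $j\in\{0,1\}$. On $\mathcal B$ we have $p_0=0$, and off $\mathcal B$,

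$$(1-fR^2)\,p_0\le p_1\le p_0.\tag{11}$$

Hence $\mathsf H^2(P_1,P_0)\le2\mathbb P_1(\mathcal B)=O(f)$. With constant rates, this is (9) for $J'=1/f$.

### B.2 A Comparison Inequality

The remaining terms follow by moving each configuration in $\mathcal B$ to nearby configurations that are possible under $S_0$.

**Lemma 1.** *Let $\Phi_u$ be injective, piecewise smooth maps with Jacobian $\operatorname{Jac}_u$. Suppose a function $y$ satisfies $-2f\le y(\omega)<0$ and $y(\Phi_u\omega)=y(\omega)+u$ for $\omega\in\mathcal B$. Suppose also that there are functions $M,\Gamma\ge1$ such that, for $\omega\in\mathcal B$ and $2f\le u\le2/M(\omega)$,*

$$p_0(\Phi_u\omega)\operatorname{Jac}_u(\omega)\ge\frac{p_1(\omega)}{\Gamma(\omega)},\qquad \sum_x\frac{Q_\omega(x)^2}{Q_{\Phi_u\omega}(x)}\le\Gamma(\omega).$$

*Then $\mathsf H^2(P_1,P_0)=O\big(f^2+f\,\mathbb E_1[M\Gamma^2;\mathcal B]\big)$.*

*Proof.* Let $\mathcal B'=\mathcal B\cap\{M\le1/(2f)\}$. Write $P_1=P^\circ+P'+P''$ for the contributions of $\mathcal B^c$, $\mathcal B'$ and $\mathcal B\setminus\mathcal B'$. The mass of $P''$ is at most $2f\,\mathbb E_1[M;\mathcal B]$. By (11) and Jensen's inequality, $P^\circ\le P_0$ and

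$$\sum_x\frac{(P_0-P^\circ)^2}{P_0}\le f^2\,\mathbb ER^4.$$

Let $\iint$ denote integration over $\omega\in\mathcal B'$ and $u\in[2f,2f+1/M(\omega)]$. In this range $u\le2/M$. A point $\omega'$ can equal $\Phi_u\omega$ only if $u\in(y(\omega'),y(\omega')+2f]$. Changing variables for each $u$ therefore gives

$$P_0(x)\ge\frac1{2f}\iint p_0(\Phi_u\omega)\operatorname{Jac}_u(\omega)\,Q_{\Phi_u\omega}(x).$$

On the other hand, $P'(x)=\iint M(\omega)p_1(\omega)Q_\omega(x)$. By the Cauchy–Schwarz inequality,

$$\sum_x\frac{P'(x)^2}{P_0(x)}\le2f\iint M^2\Gamma^2p_1\le2f\,\mathbb E_1[M\Gamma^2;\mathcal B].$$

Finally, at each $x$,

$$(\sqrt{P_1}-\sqrt{P_0})^2\le2P''+2\big(\sqrt{P^\circ+P'}-\sqrt{P_0}\big)^2\le2P''+2\,\frac{P'^2+(P_0-P^\circ)^2}{P_0}.$$

Summing over $x$ proves the lemma. ∎

### B.3 The Term $n+\sqrt{nq}+1/\sigma$

Take $s_e\equiv1$, and let $r$ be gamma distributed with mean $1$ and shape $a=\max(1,\sigma^{-2})$. This law satisfies (4). Indeed, $\mathbb Ee^{\pm\sqrt a(r-1)/2}\le e^{1/4}$, $\mathbb P(r>8)\le1/8$, and $\mathbb P(r<1/8)\le(e^{7/8}/8)^a<1/3$.

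Use $\log r$ as a coordinate. Let $\Phi_u$ multiply every merger time by $e^u$ and divide $r$ by $e^u$, and put $y=\log(t_1/2)$. Then $Q_{\Phi_u\omega}=Q_\omega$, and the image is compatible with $S_0$ for $u\ge2f$. The Jacobian is $e^{u\nu}$, where $\nu\le3nq$ is the total number of mergers.

For each internal vertex $v$ of $S_1$, define an $\mathcal F$-measurable count $Y_v$.

- For the outgroup vertices and the three ingroup cherries, $Y_v$ is the product of the numbers of lineages at the midpoints of the two child branches.
- For the two ends of the short branch, $Y_v=R^2$.
- For the root, $Y_v=RR'$, where $R'$ is the number of outgroup lineages at time $2$.

By (2) and the independence of disjoint subtrees, an outgroup vertex at level $j$ has $\mathbb EY_v=O(2^{j/2})$. There are $2^{j_0-j}$ such vertices, and their counts are independent of $R$. The other six counts have bounded moments. So $Y=\sum_vY_v$ satisfies $\mathbb E[R^2Y]=O(n)$.

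Now $I_0(e^uG)$ equals $e^u$ times the integral over $t$ of the number of pairs alive in $G$ at time $t$ whose populations coincide in $S_0$ at time $e^ut$. Such a pair is also counted in $I_1(G)$, unless its populations join at a vertex $v$ of $S_1$ whose time lies in $(t,e^ut]$. For each $v$, this confines $t$ to an interval of length at most $3u$. If $u\le1/(300n)$, there are at most $Y_v$ such pairs during that interval. Hence

$$I_0(e^uG)\le e^u\big(I_1(G)+3uY\big).$$

The log-density of $\log r$ changes by

$$-au+ar(1-e^{-u})\ge-au|r-1|-aru^2/2.$$

Also, $(e^u-1)I_1-u\nu\le2u|I_1-\nu|+u^2\nu$. Together these show that Lemma 1 applies with a constant $\Gamma$ and

$$M=600n+Y+|I_1-\nu|+\sqrt\nu+a|r-1|+\sqrt{ar}.$$

To bound the third term, split $I_1-\nu$ in two. The part accumulated in the populations and times recorded by $\mathcal F$ is, up to sign, a compensated counting process. Its second moment is therefore at most $\nu$. The rest is at most $R^2+R+R'+I_{\rm root}$ in absolute value, where $I_{\rm root}$ is the contribution from above time $3$. Given the history up to time $3$, the mean of $I_{\rm root}$ is at most $R+R'$.

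By (10) and the Cauchy–Schwarz inequality, $\mathbb E_1[|I_1-\nu|;\mathcal B]=O(f\sqrt\nu)$. Applying (10) to the other terms gives

$$\mathbb E_1[M;\mathcal B]=O\big(f\,(n+\sqrt{nq}+\sqrt a)\big),$$

which proves (9).

### B.4 The Terms $\sqrt k$ and $1/\zeta$

For $s\in[1/2,3/2]$, let $\psi_s$ be the increasing bijection of $[1,3]$ with slope $s$ on $[1,2]$ and slope $2-s$ on $[2,3]$.

Both maps below move only the ingroup mergers with times in $[1,3]$. There are at most $R$ of these. Each is moved later by at most $2u$, and $t_1$ is moved to at least $2$, so the image is compatible with $S_0$. The set of lineages changes only during a total time of at most $2uR$. At all other times, pairs that share a population in $S_0$ also do so in $S_1$. Therefore

$$I_0(\Phi_uG)\le I_1(G)+2uR^3.\tag{12}$$

**The term $\sqrt k$.** Take $r=s_e=1$. Let $\Phi_u$ apply $\psi_{e^u}$ to these merger times, and put

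$$y=\log(t_1-1),\qquad M=20R^3+\sqrt{kR}.$$

For $u\le2/M$, both slopes lie in $[1-2u,1+2u]\subseteq[0.8,1.2]$. So the Jacobian is at least $0.8^R$.

The affected part of the gene tree has total length at most $2R$. The old and new edge lengths $x_e,x'_e$ thus satisfy $\sum_e(x_e-x'_e)^2/x'_e\le10Ru^2$. The sequences can be generated from independent Poisson$(kx_e)$ mutation counts by a randomized rule that does not involve the lengths. Data processing for the $\chi^2$-divergence gives

$$\sum_x\frac{Q_\omega(x)^2}{Q_{\Phi_u\omega}(x)}\le\exp\Big(k\sum_e\frac{(x_e-x'_e)^2}{x'_e}\Big)\le e^{40}.$$

With (12), Lemma 1 applies with $\Gamma=O(2^R)$. By (10), $\mathbb E_1[M\Gamma^2;\mathcal B]=O(f\sqrt k)$.

**The term $1/\zeta$.** Take $r=1$, and draw $s$ from the density $(\zeta-|s-1|)_+/\zeta^2$. Give multiplier $s$ to all ingroup branches between times $1$ and $2$. Give multiplier $2-s$ to the ingroup branch between times $2$ and $3$, and multiplier $1$ to all other branches.

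Replace each affected merger time $t$ by the coordinate $\psi_s(t)$. In these coordinates $Q_\omega$ does not depend on $s$. Let $\Phi_u$ replace $s$ by $s-u$ and fix every other coordinate. Put

$$y=\psi_s(t_1)-1-s,\qquad M=R^3+\frac4{\zeta-|s-1|}.$$

On $\mathcal B$ we have $y\in[-sf,0)$, and $\Phi_u$ adds $u$ to $y$. The Jacobian is $1$.

For $u\le2/M$, the density of $s$ falls by a factor of at most $2$. Each affected merger contributes to the density a reciprocal slope in $[2/3,2]$, so these factors fall by at most $3^R$ in total. With (12), Lemma 1 applies with $\Gamma=O(3^R)$. Since $\mathbb E(\zeta-|s-1|)^{-1}=2/\zeta$, inequality (10) gives $\mathbb E_1[M\Gamma^2;\mathcal B]=O(f/\zeta)$.

This proves (9) in all cases. ∎

## Appendix C: Proof of Theorem 3

### C.1 Estimates from One Locus

Given the gene tree and the rates, the signs follow the symmetric two-state model, whose law is determined by the leaf metric. Multiplying the sign at a leaf by an independent sign of mean $e^{-4x/3}$ lengthens its pendant edge by $x$. So the block (8) follows the same model, with the pendant edges of $B$ and $C$ lengthened by $d_{AC}$ and $d_{AB}$ respectively.

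The next claim covers both an original block and a block of the form (8). Call a block *accurate* if each $\hat\theta_{XY}$ is within $\sqrt{24\Lambda/\lfloor k/6\rfloor}$ of its conditional mean. Call the locus *good* if it is usable and the block is accurate.

**Claim 1.** *For a suitable $c_0$, there is $\eta=O(\sqrt\Lambda/J)$ such that the following hold.*

*(a) Given the gene tree and the rates, the block is accurate with probability at least $1-e^{-10\Lambda}$.*

*(b) At a good locus, $|\log(\hat d_{XY}/(r\delta_{XY}))|\le\eta$ and $|\log(\hat g(X;Y,Z)/(r\,g(X;Y,Z)))|\le\eta$. For the block (8), the first bound is asserted for $X,Y\notin\{B,C\}$ and the second for $X\notin\{B,C\}$.*

*(c) Given the genealogy up to height $1$ and any rates with $r\in[1/\rho,\rho]$, the locus is good with probability at least $1/2$.*

*Proof.* Part (a) is Hoeffding's inequality with a union bound over pairs.

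At a usable locus, the correlations $\hat\theta$ are bounded below. So are all $\hat g$, and hence all $\hat d_{XY}=\hat g(X;Y,Z)+\hat g(Y;X,Z)$. Accuracy therefore gives relative error $O(\sqrt{\Lambda/k})$ in $\hat d$ and $\hat g$. Lengthening the pendant edges of $B$ and $C$ does not affect the quantities listed in (b). Passing from $d$ to $r\delta$ adds relative error $O(\zeta)$. Since $k\ge J^2$ and $\zeta\le1/J$, part (b) follows.

By Markov's inequality, all lineages merge by height $1+8\mu_U$ with conditional probability at least $3/4$. All true distances are then bounded above, and all pendant lengths are at least $\mu_L\tau_0/(2\rho)$. For large $c_0$, accuracy then implies usability. This proves (c). ∎

In particular, given the genealogy up to height $1$, a locus is usable with probability at least $1/4$.

### C.2 Calibration in Cases (ii) and (iii)

Put $w_0=\Lambda^2/J$.

**Claim 2.** *In cases (ii) and (iii), there is a nonrandom $\lambda>0$, and at each locus a variable $\tilde r$ with $\mathbb P(\hat r\ne\tilde r)\le e^{-10\Lambda}$, such that:*

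*(a) given the rates, $\tilde r$ is independent of the representatives' genealogy and sign blocks;*

*(b) $\mathbb P(\lambda\tilde r>e^{w_0}r)\le e^{-10\Lambda}$;*

*(c) $\mathbb P\big(r\in[1/\rho,\rho],\ \lambda\tilde r\ge e^{-w_0}r\big)\ge1/3$.*

*Proof.* In case (ii), take $\lambda=\tilde r=1$. By (4), $|r-1|\le24\sigma\Lambda\le72\Lambda/J$ except with probability $3e^{-12\Lambda}$, and the claim follows.

In case (iii) we have $n<J/3$. So $q'\le q$, $q'=\Omega(J)$ and $nq'=\Theta(J^2)$. Condition on the rates. Within each species, consider three equivalence relations on the $q'$ individuals. Let $\Psi_1(t),\Psi_2(t),\Psi_3(t)$ be the numbers of classes, summed over species.

1. Two individuals merge within the pendant branch and agree on the first $t$ sites.
2. They merge within the pendant branch, and the path between them carries no mutation at these sites.
3. The path between them carries no such mutation, in an auxiliary process that continues the pendant population forever.

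Then $\Psi\le\Psi_1\le\Psi_2$. Also, $\Psi_2-\Psi_3$ is nonnegative and at most the total number of lineages leaving the pendant branches. By (2), this number is at most $n\Lambda\le\Lambda J$ except with probability $e^{-\Omega(\Lambda^2)}$.

Define $\tilde r$ as $\hat r$ was defined, with $\Psi_1$ in place of $\Psi$. It depends only on the pendant genealogies and on their mutations in the first half of the locus. Given these, the representatives still follow the multispecies coalescent, and their sign blocks use other sites. This proves (a).

By Ewens' formula [12], the contribution of species $X$ to $\Psi_3(t)$ is distributed as a sum of independent Bernoulli variables with means $\vartheta/(\vartheta+j)$, $0\le j<q'$. Here $\vartheta=2\mu_Xrs_Xt$, the subscript refers to the pendant branch, and the term $j=0$ equals $1$. Define $\lambda$ by $\kappa(\lambda)=nq'/2$, where

$$\kappa(x)=\sum_{X\in L}\sum_{j=0}^{q'-1}\frac{2\mu_Xx}{2\mu_Xx+j}.$$

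Then $\lambda=\Theta(q')$, with constants that depend only on $\mu_L$ and $\mu_U$. The terms with $j\ge q'/2$ show that $x\kappa'(x)=\Omega(nq')$ on $[\lambda/2,2\lambda]$. Hence

$$\big|\kappa(\lambda e^{\pm w_0/2})-nq'/2\big|=\Omega(\Lambda^2J).\tag{13}$$

For each fixed $t$, Hoeffding's inequality puts $\Psi_3(t)$ within $\Lambda J$ of its mean, except with probability $e^{-\Omega(\Lambda^2)}$.

Let $t_\pm=\lfloor\lambda e^{\pm w_0}/r\rfloor$. Since $\zeta\le1/J$, we have $rs_Xt_-\le\lambda e^{-w_0/2}$. By (13), $\Psi_2(t_-)<nq'/2$ except with probability $e^{-\Omega(\Lambda^2)}$. All the counts are nondecreasing in $t$, so (b) follows.

Next let $t=\max(\lceil\Lambda^2\rceil,t_-+1)$. Two individuals that do not merge within their pendant branch agree on the first $t$ sites with probability at most $e^{-\Omega(t\min(1,r))}\le e^{-\Omega(\Lambda^2)}$. There are at most $nq'^2\le e^{5\Lambda}$ pairs. So, except with probability $e^{-\Omega(\Lambda^2)}$, the counts $\Psi$ and $\Psi_1$ agree from $t$ onward and are both below $nq'/2$ up to $t_-$. This gives $\hat r=\tilde r$.

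For (c), let $r\in[1/\rho,\rho]$. If $c_1$ is small enough, then $\Lambda^2\le t_+\le k/2$. Moreover $t_+=\Theta(q')$ and $rs_Xt_+\ge\lambda e^{w_0/2}$.

The difference $\Psi_2(t)-\Psi_1(t)$ is at most the number of pairs related by the first relation but not by the second. Consider a pair merging at coalescent time $x\le\Delta$. At one site it agrees with probability at most $e^{-\Omega(x)}$, and it agrees despite a mutation with probability $O(x^2)$. Therefore

$$\mathbb E[\Psi_2(t_+)-\Psi_1(t_+)]\le nq'^2\int_0^\Delta O(t_+x^2)\,e^{-\Omega(t_+x)}\,dx=O(n).$$

By Markov's inequality and (13), $\Psi_1(t_+)\ge nq'/2$ with conditional probability at least $3/4$. Together with (4), this proves (c). ∎

### C.3 Calibration in Case (i)

The first $8N$ loci contain $N$ usable ones except with probability $e^{-N/4}$. All $8N$ are accurate except with probability $8Ne^{-10\Lambda}$. In an infinite sequence of loci, the first $N$ usable ones are i.i.d. from the law conditioned on usability. We analyze these and add the two failure probabilities at the end. Let $u=c_5\Lambda/N\le1$, where $c_5\ge80\mu_U$ is a large constant.

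**Claim 3.** *In case (i), $|\log(\hat r_ir_1/r_i)|=O(\Lambda^2/J)$ for all $i\le N$, except with probability $O(e^{-7\Lambda})$.*

*Proof.* At most one of the three groups contains all the leaves on one side of the root. Indeed, two such groups would cover $L$, leaving no room for the third. Because we take a median, it is enough to prove the bound for a group whose complement meets both sides of the root.

Let $h_v=\min_{Y\in W_v}h_{x_vY}\le0$. Let $E_v$ be the event that $x_v$ merges with some $Y\in W_v$ by height $h_v+u$. On $E_v$, take $Z\in W_v$ on the other side of the root from $Y$. Then $T_{YZ}\ge0\ge h_v$, so (3) gives $g(x_v;Y,Z)\le\ell(x_v;W_v)+2u$. By Claim 1(b), we can write

$$G_{iv}=\log r_i+\log\ell(x_v;W_v)+e_{iv},\tag{14}$$

where $e_{iv}\ge-\eta$ always, and $e_{iv}\le\eta+O(u)$ if $E_v$ occurs at locus $i$. Form a bipartite graph by joining row $i$ to column $v$ when $E_v$ occurs at locus $i$.

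The events $E_1,\dots,E_{v-1}$ are determined by the genealogy of $W_v$. Given that genealogy, the insertion property shows that $E_v$ fails with probability at most $e^{-u/\mu_U}$. So all the events in a given set of $j$ columns fail with probability $p\le e^{-ju/\mu_U}$.

These events are determined by the genealogy up to height $1$. After conditioning on usability, the failure probability is therefore at most

$$\frac{p}{p+(1-p)/4}\le p^{1/4},$$

by the weighted AM–GM inequality. Consequently, given sets of $j'$ rows and $j$ columns span no edge with probability at most $e^{-jj'u/(4\mu_U)}$.

We deduce that every set of $j\le N/2$ rows, or of $j\le N/2$ columns, has more than $\min(2j,N/2)$ neighbors. A violation gives at least $N/2$ non-neighbors, so a union bound shows that its probability is at most

$$2\sum_{j\ge1}N^{3j}e^{-jNu/(8\mu_U)}=O(e^{-7\Lambda}).$$

Program (6) is dual to the minimum-cost assignment problem. By complementary slackness, there is a permutation $\pi$ with $a_i+b_{\pi(i)}=G_{i\pi(i)}$ for all $i$. Put $\alpha_i=a_i-\log r_i$, and draw an arc $i\to i'$ when row $i$ is joined to column $\pi(i')$. Along such an arc, feasibility and (14) give

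$$\alpha_i-\alpha_{i'}\le e_{i\pi(i')}-e_{i'\pi(i')}\le2\eta+O(u).$$

By expansion, the forward and backward balls of radius $\lceil\log_2N\rceil$ about any row contain more than $N/2$ rows. So any row can be reached from any other in at most $2\lceil\log_2N\rceil$ steps. Thus

$$|\alpha_i-\alpha_1|=O\big((\eta+u)\log N\big)=O(\Lambda^2/J).\qquad∎$$

### C.4 Conclusion of the Proof

Take $\lambda=r_1$ in case (i), and take $\lambda$ from Claim 2 otherwise. Outside the exceptional events above, every retained locus is good and has $\lambda\hat r_i\le e^{O(w_0)}r_i$. Since $\delta\ge\mu$ and $g\ge\ell$, the lower bounds in (7) follow.

For the upper bounds, fix a triple with $h_{XY}\le h_{XZ}$. Consider the event that its first merger joins $X$ and $Y$, at a height of at most $h_{XY}+u$. This event has probability at least

$$\frac u{\mu_U}\,e^{-3(\mu_U\Delta+1)/\mu_L}=\Omega(u).$$

On it, (3) gives $g(X;Y,Z)\le\ell(X;Y,Z)+u$. Similarly, $\delta_{XY}\le\mu_{XY}+2u$ with probability $\Omega(u)$.

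By Claim 1(c), these probabilities remain $\Omega(u)$ if we also require the locus to be good. In cases (ii) and (iii), Claim 2(a) and (c) allow us to require $\lambda\tilde r\ge e^{-w_0}r$ as well. Conditioning on usability can only increase the resulting probabilities.

For large $c_5$, each pair and each triple thus has such a locus among the $N$ retained ones, except with probability $e^{-6\Lambda}$. This gives the upper bounds in (7) for pairs and for $|W|=2$. Taking minima gives them for all $W$. The total failure probability is $O(e^{-3\Lambda})\le\epsilon/2$. ∎

## Appendix D: Proof of Theorem 4

Work with the genealogy of $W=K\cup Q$, and let $h=\max(h_{AB},h_{AC},h_{BC})$. We may assume $\eta,w_0\le w$. In cases (ii) and (iii), replace $\hat r$ by $\tilde r$. This changes $\mathbb EU$ and $\mathbb EU^2$ by $O(e^{-10\Lambda})$.

**Step 1: Geometry.** The coarse rule made no declaration on $\{A,B,C\}$, and no member of $Q$ is near another. So all pairs in $Q$ meet at height at least $h-O(w)$.

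If $K\subseteq\mathcal R$, nearness gives $h_{XY}=h_{AY}$ for $X\in\mathcal R$ and $Y\in\{B,C,D\}$. Otherwise $\mathcal R=\{A\}$, and every member of $K$ meets each of $A,B,C$ at height at least $h-O(w)$. In both cases,

$$h_{XY}\ge h-O(w)\quad\text{whenever }X,Y\text{ lie in different sets among }\mathcal R,\ \mathcal O,\ \{B\},\ \{C\}.\tag{15}$$

For $X\in\mathcal R$ we have $\min(h_{XB},h_{XC})\le h$. For $X\in\mathcal V$, the coarse rule did not declare $BC|X$, so $\min(h_{XB},h_{XC})\le h_{BC}+O(w)$. With (15), this gives

$$\ell(X;B,C)=h-H(X)+O(w)\qquad(X\in\mathcal R\cup\mathcal V).$$

Put $t(X;Y,Z)=g(X;Y,Z)+H(X)$ and $\bar y=y-\log(r/\lambda)$. At a good locus, Claim 1(b) and (7) give

$$\bar y(X;Y,Z)=\log\Big(1+\frac{t(X;Y,Z)-h}{h-H(X)}\Big)+O(w),$$

where $h-H(X)$ is bounded above and below by positive constants. We can therefore fix $c_3\ge2$ so that, at a good locus:

- **(A)** if $t(X;Y,Z)\le h$, then $\bar y(X;Y,Z)\le c_3w$;
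- **(B)** both $\bar y(A;B,D)$ and $\bar y(A;C,D)$ are at least $-c_3w$;
- **(C)** if $\bar y(X;Y,Z)\le x$ with $x\in[0,1]$, then $t(X;Y,Z)\le h+O(x+w)$.

Property (B) uses (3) and (15).

**Step 2: Exact cancellation.** Let $d'$ be the leaf metric of the block (8). For $X\notin\{B,C\}$,

$$d'_{XB}=d_{XB}+d_{AC},\qquad d'_{XC}=d_{XC}+d_{AB},\qquad d'_{BC}=d_{BC}+d_{AB}+d_{AC}.$$

On $\mathcal E^c$, apply the exchange (5). The offset $z$ cancels, so the effect on $d'$ is exactly to transpose the labels $B$ and $C$.

Hence the law of $\xi'$ on $\mathcal E^c$, given the rates, is invariant under transposing $\xi'_B$ and $\xi'_C$. This transposition preserves usability. In case (i) it also preserves $\hat r$, which uses only $K$. In the other cases, Claim 2(a) lets us condition on $\tilde r$. The transposition therefore changes the sign of $U$, and

$$\mathbb E[U;\mathcal E^c]=0.\tag{16}$$

**Step 3: No false votes on $\mathcal E$.** Consider a good locus at which $\mathcal E$ occurs. A species in $\mathcal O\setminus\mathcal V$ meets $B$ and $C$ above $h_{BC}$, so it cannot cause $\mathcal E$.

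Suppose some $X\in\mathcal V$ merges with $B$ or $C$ below $h_{BC}$. Since $T_{BC}\ge h_{BC}$, inequality (3) gives $t(X;B,C)\le h$. By (A) and (B), the second condition fails for both votes, so $U=0$.

Otherwise $T_{BD},T_{CD}\ge h_{BC}$, and some $X\in\mathcal R$ merges with $B$ or $C$ below $h_{BC}$. Suppose it merges with $B$. Then $h_{AB}=h_{XB}<h_{BC}$, so the triple is $AB|C$. By (3), $t(X;B,D)\le T_{XB}<h$. By (A) and (B), the locus cannot vote for $C$. The case of a merger with $C$ is symmetric.

Thus, at good loci in $\mathcal E$, we have $U\ge0$ if the triple is $AB|C$, $U\le0$ if it is $AC|B$, and $U=0$ if it is $BC|A$. Unusable loci have $U=0$. By (16) and Claim 1(a), it follows that $|\mathbb EU|\le e^{-10\Lambda}$ if $BC|A$, and that

$$\mathbb EU\ge\mathbb P(\mathcal E,\ \text{good},\ U=1)-e^{-10\Lambda}\qquad\text{if }AB|C.\tag{17}$$

**Step 4: The signal.** Suppose the triple is $AB|C$, so that $h=h_{BC}$. By (C), there is $t^*=h+O(w)$, with $h<t^*\le1$, such that $t(X;Y,Z)>t^*$ implies $\bar y(X;Y,Z)>3c_3w$ at a good locus.

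Build the genealogy by insertion, and require the following in turn.

1. No lineage of $\mathcal R$ merges with a lineage of $\mathcal O$ by height $t^*$. One of these two sets is a singleton, and we insert it after the other.
2. The lineage of $C$ does not merge by height $t^*$.
3. The first merger of $B$ is with the lineage of $A$, at a height in $[h_{AB},h)$.

By (15), each inserted lineage is exposed to mergers below $t^*$ only over a height interval of length $O(w)$. There are at most $|K|+3=O(1/w)$ other lineages, so its integrated merger rate is $O(1)$.

The first two requirements therefore have conditional probability $\Omega(1)$. The third has conditional probability $\Omega(f)$, because the path from height $h_{AB}$ to height $h$ has coalescent length at least $f$. Let $\mathcal G$ be the event that all three hold. It is contained in $\mathcal E$, is determined by the genealogy up to height $1$, and has probability $\Omega(f)$.

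On $\mathcal G$ we have $T_{XB}=T_{XA}>t^*$ for $X\in\mathcal O$. So (3) gives

$$t(A;B,D)<h,\qquad t(X;C,D)>t^*\ \ (X\in\mathcal R),\qquad t(X;B,C)>t^*\ \ (X\in\mathcal V).$$

If the locus is good, the second condition for a vote for $B$ holds. By (A), so does the first, provided $\lambda\hat r\ge e^{-2w}r$.

In case (i), this proviso holds at every good locus, by (7) and $\delta\ge\mu$. In the other cases, Claim 2 shows that the proviso and $r\in[1/\rho,\rho]$ hold together with probability at least $1/3$, independently of the genealogy. By Claim 1(c), the probability in (17) is $\Omega(f)$.

All the error terms are $O(e^{-10\Lambda})=O(fe^{-9\Lambda})$. Since $\Lambda$ is large, this proves the assertions for $AB|C$ and $BC|A$. The case $AC|B$ is symmetric.

**Step 5: The second moment.** We first show that, except with probability $e^{-10\Lambda}$, a good locus satisfies

$$\log(\lambda\hat r/r)\le O(\Lambda w).\tag{18}$$

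In cases (ii) and (iii), this is Claim 2(b).

In case (i), insert the members of $K$ one at a time. Each member after the first merges within height $x$ of first meeting an earlier one, with conditional probability at least $1-e^{-x/\mu_U}$. Hence

$$\mathbb P\Big(\min_{X\ne Y\in K}(T_{XY}-h_{XY})>x\Big)\le e^{-(|K|-1)x/\mu_U}.$$

Take $x=10\mu_U\Lambda/(|K|-1)=O(\Lambda w)$. Since $\delta_{XY}=\mu_{XY}+2(T_{XY}-h_{XY})$, inequality (18) follows from Claim 1(b) and (7).

We may assume that $\Lambda w$ is small, since otherwise $\mathbb EU^2\le1=O(\Lambda w)$. Suppose a good locus satisfying (18) casts a vote. By the first voting condition, (C) and (3), we have $T_{AY}\le h+O(\Lambda w)$ for some $Y\in\{B,C,D\}$. Each of these pairs merges at rate at most $1/\mu_L$, and by (15) it cannot merge below $h-O(w)$. This event therefore has probability $O(\Lambda w)$, and

$$\mathbb EU^2=O(\Lambda w)+O(e^{-10\Lambda})=O(\Lambda w).\qquad∎$$
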